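# An elementary proof of the no-cost theorem for self-training of summary data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Genetic prediction models often have to be tuned from summary statistics alone. Self-training does this by using simulated noise to split one summary vector into a pseudo-training part and a pseudo-validation part. The main theorem of Su, Huang, Jin and Zhao (2025) states that, for linear estimators in high dimensions, this split gives the same asymptotic $R^2$ as a split of the individuals, and it identifies the common value. We give a short, self-contained proof. Conditionally on the genetic effects, the summary vector is a sum of independent vectors, and one second-moment inequality handles both splits at once. The theorem for general linear estimators then needs no random matrix theory. The explicit ridge formula needs one resolvent computation, which we include. The original statement requires two repairs: an expectation is missing from its definition of the resampling covariance, and cases of the form $0/0$ must be excluded. We show by counterexample that neither repair can be omitted.

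**Keywords:** Genetic prediction; Quadratic forms; Resampling; Sample splitting; Summary statistics.

## 1 Introduction

Polygenic risk scores are usually built from published association statistics and a reference panel. Choosing their hyperparameters ordinarily requires a validation sample of individuals, which may be unavailable. Zhao et al. (2021) proposed to simulate training and validation statistics from the published vector instead. Su et al. (2025) studied this procedure when the dimension is proportional to the sample size. Their main result is a formula for the resulting $R^2$, together with the *no-cost property* $R^2_{\rm sum}/R^2_{\rm ind}\to1$. It appears as their Theorem 3.3 for the ridge estimator and their Theorem 3.6 for general linear estimators.

Their proof, the only one we know, first averages over the effects and the errors. This leaves traces involving the square of the sample covariance matrix, which are evaluated with results of Fu et al. (2024). The two splits are expanded separately. The ridge case also uses the generalized Marchenko–Pastur law of Rubio and Mestre (2011) and the differentiation rule of Dobriban and Sheng (2021).

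In this paper we condition on the effects and average over individuals first. This has three consequences. First, the sample covariance matrix of the study never appears. Both splits are reduced to one elementary estimate: the contribution $\xi_i$ of individual $i$ satisfies $\xi_i^\top M\xi_i\approx y_i^2\operatorname{tr}(M\Sigma)$. Second, the general theorem follows in a few lines, since the panel is independent of the split. Third, the no-cost property for ridge no longer depends on a resolvent limit, which is needed only to make the formula explicit. We prove every lemma that we use, and we add no moment assumptions.

The theorem is false as printed, because the matrix called $\operatorname{Cov}(X^\top y)$ by Su et al. is defined without an expectation and has rank one. We prove the theorem for the actual covariance, which is what their central limit motivation calls for. We also state the nondegeneracy conditions needed to divide one limit by another. Section 4 shows what goes wrong otherwise.

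Several ideas come from earlier work. Su et al. identified the cancellation in the numerator and observed that matching two moments should suffice. Splitting a Gaussian observation by adding and subtracting noise is the basis of randomized inference, the coupled bootstrap, data fission and data thinning (Tian and Taylor, 2018; Oliveira et al., 2021; Leiner et al., 2021; Neufeld et al., 2023). Separating the diagonal from the off-diagonal terms of a squared sample mean is the method of Bai and Saranadasa (1996), and Dicker (2014) uses moments of $\|X^\top y\|^2$ for fixed effects. Our resolvent computation is the classical leave-one-out argument (Bai and Silverstein, 2010; Yaskov, 2015), combined with the perturbation by $t\Sigma$ used by Su et al. Its conclusion is known, and Stark and Dörnemann (2026) prove sharper versions under fourth moments.

Section 2 describes the model and the two splits, and Section 3 derives the theorems from two lemmas. Section 4 gives the counterexamples, and Section 5 discusses the scope of the argument. The lemmas are proved in the supplementary material. We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. The letter $K$ denotes a constant that does not depend on $p$ and may change between occurrences. A matrix sequence is *bounded* if its operator norm is at most $K$. We write $O_1(a)$ for a random variable whose expected absolute value is at most $Ka$.

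## 2 Self-training from summary statistics

### 2.1 Model and conditions

Consider the linear model $y=X\beta+\epsilon$ with $X\in\mathbb R^{n\times p}$, and a reference panel $W\in\mathbb R^{n_w\times p}$. The variables $X,W,\beta,\epsilon$ are independent. The nominal training and validation sizes are $n_1$ and $n_2=n-n_1$, written $n^{\rm(tr)}$ and $n^{\rm(v)}$ by Su et al. We use their conditions in the following form.

**Condition 1.** As $p\to\infty$, we have $p/n\to\gamma\in(0,\infty)$ and $p/n_w\to\gamma_w\in(0,\infty)$. The fraction $n_1/n$ stays bounded away from $0$ and $1$.

**Condition 2.** We have $X=X_0\Sigma^{1/2}$ and $W=W_0\Sigma^{1/2}$, where $\Sigma$ is deterministic and $cI\preceq\Sigma\preceq CI$ for constants $c,C>0$. The entries of $X_0$ and $W_0$ are i.i.d. from a fixed law with mean zero, variance one and finite fourth moment.

**Condition 3.** The coordinates of $\beta$ are i.i.d. with mean zero and variance $\alpha/p$, where $\alpha>0$, and $\|\beta\|^2\to\alpha$ in probability.

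**Condition 4.** The coordinates of $\epsilon$ are i.i.d. from a fixed law with mean zero, variance $\sigma_\epsilon^2$ and finite fourth moment.

The spike-and-slab effects of Su et al. satisfy Condition 3 with $\alpha=\kappa\sigma_\beta^2$. Define the phenotypic variance and the heritability by

$$
\sigma_y^2=\frac{\alpha}{p}\operatorname{tr}\Sigma+\sigma_\epsilon^2,\qquad h^2=\frac{\alpha\operatorname{tr}\Sigma}{p\,\sigma_y^2}.
$$

Their formulas divide by $h^2$, so $\alpha>0$ is implicit in them. Replacing $h^2$ by its limit, as they do, changes the results below by $o_p(1)$.

### 2.2 Training schemes and accuracy measure

Each scheme produces a normalized training statistic $u_1$ and a normalized validation statistic $u_2$. A linear estimator is a multiple of $Au_1$, where $A=A(W^\top W,\Theta)$ is a $p\times p$ matrix and $\Theta$ is a hyperparameter.

#### 2.2.1 Splitting individuals

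Put each index in a set $J\subset\{1,\dots,n\}$ with probability $n_1/n$, independently of the other indices and of the data. The rows in $J$ form $(X^{\rm(tr)},y^{\rm(tr)})$, and the others form $(X^{\rm(v)},y^{\rm(v)})$. Set

$$
u_1=X^{{\rm(tr)}\top}y^{\rm(tr)}/n_1,\qquad u_2=X^{{\rm(v)}\top}y^{\rm(v)}/n_2. \tag{2.1}
$$

#### 2.2.2 Splitting summary data

Let

$$
V=\operatorname{Cov}(X^\top y\mid\beta)=\mathbb E\big[(X^\top y-n\Sigma\beta)(X^\top y-n\Sigma\beta)^\top\,\big|\,\beta\big]. \tag{2.2}
$$

Draw $\mathbf h\sim N(0,I_p)$ independently of everything else, and set

$$
s^{\rm(tr)}=\frac{n_1}{n}X^\top y+\frac{\sqrt{n_1n_2}}{n}V^{1/2}\mathbf h,\qquad
u_1=\frac{s^{\rm(tr)}}{n_1},\qquad u_2=\frac{X^\top y-s^{\rm(tr)}}{n_2}. \tag{2.3}
$$

In either scheme, accuracy is measured by

$$
R^2=\frac{n_2}{\|y^{\rm(v)}\|^2}\cdot\frac{(u_2^\top Au_1)^2}{u_1^\top A^\top\Sigma Au_1}. \tag{2.4}
$$

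We call this $R^2_{\rm ind}$ under (2.1) and $R^2_{\rm sum}$ under (2.3). The normalization is the one used in Sections S.3 and S.5 of Su et al. The first factor is common to the two schemes, and multiplying $A$ by a nonzero scalar does not change $R^2$.

### 2.3 Intuition for the proof

Let $x_i^\top$ be the $i$th row of $X$. For $S\subset\{1,\dots,n\}$, define

$$
\mu=\Sigma\beta,\qquad \xi_i=y_ix_i-\mu,\qquad e_S=\frac1n\sum_{i\in S}\xi_i,\qquad e=e_{\{1,\dots,n\}},\qquad g=\frac1nV^{1/2}\mathbf h.
$$

With $a=\sqrt{n_2/n_1}$, the two schemes can be written exactly as

$$
\begin{aligned}
\text{summary:}\quad &u_1=\mu+e+ag, &&u_2=\mu+e-g/a,\\
\text{individual:}\quad &u_1=\frac{|J|}{n_1}\mu+\frac n{n_1}e_J, &&u_2=\frac{|J^c|}{n_2}\mu+\frac n{n_2}e_{J^c}.
\end{aligned}\tag{2.5}
$$

Given $\beta$, the vectors $e$ and $g$ are independent and centered, with the same covariance. Suppose that cross terms are negligible and that $e^\top Me$ and $g^\top Mg$ concentrate at their common mean. These two forms then cancel in $u_2^\top Mu_1$, and they enter $u_1^\top Mu_1$ with total weight $1+a^2=n/n_1$. Splitting individuals gives the same two weights, $0$ and $n/n_1$.

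## 3 Asymptotic accuracy of self-training

For a $p\times p$ matrix $M$, let

$$
L_0(M)=\frac\alpha p\operatorname{tr}(M\Sigma^2),\qquad L_1(M)=L_0(M)+\frac{\sigma_y^2}{n_1}\operatorname{tr}(M\Sigma).
$$

The following lemma makes Section 2.3 precise. It is proved in Section S.2.

**Lemma 3.1.** *Assume Conditions 1–4. Let $M$ be bounded, and either deterministic or a function of $W$. In both schemes,*

$$
u_2^\top Mu_1=L_0(M)+o_p(1),\qquad u_1^\top Mu_1=L_1(M)+o_p(1).
$$

*Moreover, $\|u_1\|+\|u_2\|=O_p(1)$ and $\|y^{\rm(v)}\|^2/n_2=\sigma_y^2+o_p(1)$.*

In particular, the first factor in (2.4) is $O_p(1)$, because $\sigma_y^2\ge\alpha c$. Substituting $L_0$ and $L_1$ for the two forms in (2.4) gives the expression of Su et al.:

$$
\mathcal R(D,E):=\frac{n_2}{\|y^{\rm(v)}\|^2}\cdot\frac{L_0(D)^2}{L_1(E)}
=\frac{n_2}{\|y^{\rm(v)}\|^2}\cdot\frac{n_1\alpha}{p}\cdot
\frac{\{\operatorname{tr}(D\Sigma^2)\}^2}{\operatorname{tr}(\Sigma)\operatorname{tr}(E\Sigma)/h^2+n_1\operatorname{tr}(E\Sigma^2)}.
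$$

### 3.1 The ridge estimator

Fix $\theta>0$ and take $A=(W^\top W+\theta n_wI)^{-1}$. The matrix $G=n_wA$ has norm at most $1/\theta$. Let $\tau$ be the unique positive solution of

$$
\tau^{-1}=1+n_w^{-1}\operatorname{tr}\{\Sigma(\tau\Sigma+\theta I)^{-1}\},
$$

and put

$$
D_\theta=(\tau\Sigma+\theta I)^{-1},\qquad
1+\rho=\Big\{1-\frac{\tau^2}{n_w}\operatorname{tr}(D_\theta^2\Sigma^2)\Big\}^{-1},\qquad
B_\theta=(1+\rho)D_\theta\Sigma D_\theta.
$$

**Lemma 3.2.** *Under Conditions 1 and 2, these quantities are well defined, with $\tau\le1$ and $1\le1+\rho\le K$. For every bounded deterministic $M$,*

$$
p^{-1}\operatorname{tr}\{M(G-D_\theta)\}=o_p(1),\qquad p^{-1}\operatorname{tr}\{M(G\Sigma G-B_\theta)\}=o_p(1).
$$

The proof is in Section S.3.

**Theorem 3.3** (Theorem 3.3 of Su et al., with covariance (2.2)). *Under Conditions 1–4, for every $\theta>0$, both $R^2_{\rm sum}$ and $R^2_{\rm ind}$ equal $\mathcal R(D_\theta,B_\theta)+o_p(1)$, and $R^2_{\rm sum}/R^2_{\rm ind}\to1$ in probability.*

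*Proof.* Apply Lemma 3.1 to $G$ and $G\Sigma G$, and then apply Lemma 3.2. In both schemes,

$$
u_2^\top Gu_1=L_0(D_\theta)+o_p(1),\qquad u_1^\top G\Sigma Gu_1=L_1(B_\theta)+o_p(1).
$$

The matrices $D_\theta$ and $B_\theta$ are bounded, with $D_\theta\succeq(C+\theta)^{-1}I$ and $B_\theta\succeq c(C+\theta)^{-2}I$. Both leading terms therefore lie between positive constants. Substitution in (2.4) proves both claims. ∎

The ratio statement does not need Lemma 3.2. Lemma 3.1 already gives the two schemes the same leading terms, $L_0(G)$ and $L_1(G\Sigma G)$. These are at least constant multiples of $p^{-1}\operatorname{tr}G$ and $(p^{-1}\operatorname{tr}G)^2$. By Jensen's inequality, $p/\operatorname{tr}G\le\theta+\operatorname{tr}(W^\top W)/(pn_w)=O_p(1)$, so both are bounded away from zero in probability.

### 3.2 General linear estimators

Write $M\asymp N$ if $\operatorname{tr}\{\Phi(M-N)\}\to0$ almost surely for every deterministic sequence $\Phi$ of bounded trace norm. The hypothesis of Su et al. is

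$$
n_wA\asymp D,\qquad n_w^2A^\top\Sigma A\asymp E \tag{3.1}
$$

for deterministic matrices $D$ and $E$. We may normalize these to be bounded. Indeed, with $\lambda=\max(1,\|D\|,\|E\|^{1/2})$, passing to $(A/\lambda,D/\lambda,E/\lambda^2)$ preserves (3.1), $R^2$ and $\mathcal R(D,E)$. We assume neither symmetry of $A$ nor a bound on its norm.

**Theorem 3.4** (Theorem 3.6 of Su et al., with covariance (2.2)). *Assume Conditions 1–4 and (3.1), with $D$ and $E$ normalized to be bounded.*

*(i) If $\liminf p^{-1}\operatorname{tr}E>0$, then both $R^2_{\rm sum}$ and $R^2_{\rm ind}$ equal $\mathcal R(D,E)+o_p(1)$.*

*(ii) If also $\liminf p^{-1}|\operatorname{tr}(D\Sigma^2)|>0$, then $R^2_{\rm sum}/R^2_{\rm ind}\to1$ in probability.*

*Proof.* Let $\Delta$ be either $n_wA-D$ or $n_w^2A^\top\Sigma A-E$. For each $\delta>0$,

$$
\sup_{\|b\|,\|b'\|\le1}\mathbb P(|b^\top\Delta b'|>\delta)\to0,
$$

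since otherwise a sequence of rank-one matrices $\Phi=b'b^\top$ would contradict (3.1). The pair $(u_1,u_2)$ is independent of $W$ and has norm $O_p(1)$. Conditioning on this pair gives $u_j^\top\Delta u_1=o_p(1)$ for $j=1,2$. Lemma 3.1, applied to $D$ and $E$, now shows that in both schemes

$$
n_wu_2^\top Au_1=L_0(D)+o_p(1),\qquad n_w^2u_1^\top A^\top\Sigma Au_1=L_1(E)+o_p(1). \tag{3.2}
$$

Both leading terms are bounded. Since $A^\top\Sigma A\succeq0$, testing (3.1) against $(\Sigma^k-c^kI)/p$ gives $p^{-1}\operatorname{tr}(E\Sigma^k)\ge c^kp^{-1}\operatorname{tr}E-o(1)$ for $k=1,2$. Thus $L_1(E)$ is bounded away from zero in case (i), and so is $|L_0(D)|$ in case (ii). Substituting (3.2) in (2.4) proves both parts. ∎

As an example, consider marginal thresholding on a deterministic set $\Theta$ with $\liminf|\Theta|/p>0$. If $\Pi$ is the projection onto these coordinates, the theorem applies with $n_wA=D=\Pi$ and $E=\Pi\Sigma\Pi$. The thresholding formula printed by Su et al. has $\Pi$ in place of $\Pi\Sigma\Pi$. The two agree when $\Sigma=I$.

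## 4 Why the statement needs the two repairs

### 4.1 The resampling covariance

Su et al. define $V$ by (2.2) without the expectation, so that $V=n^2ee^\top$. The no-cost property fails for this matrix.

**Proposition 4.1.** *Assume Conditions 1–4 with $\Sigma=I$ and $n_1=n_2$, and use $V=n^2ee^\top$ in (2.3). Let $r=\gamma/h^2$ and $Z\sim N(0,1)$. For the ridge estimator with any $\theta>0$, and also for $n_wA=I$,*

$$
\frac{R^2_{\rm sum}}{R^2_{\rm ind}}\ \xrightarrow{d}\ \frac{(1+2r)\{1+r(1-Z^2)\}^2}{1+r(1+Z)^2},
$$

*which is not constant.*

*Proof.* Now $g=Ze$, where $Z=e^\top\mathbf h/\|e\|$ is standard normal. (If $e=0$, take $Z$ to be the first coordinate of $\mathbf h$.) Thus $u_1=\mu+(1+Z)e$ and $u_2=\mu+(1-Z)e$.

Let $M$ be as in Lemma 3.1. Equations (S.3), (S.5) and (S.7) below give $\mu^\top M\mu=L_0(M)+o_p(1)$ and $e^\top Me=rL_0(M)+o_p(1)$, and show that the cross terms between $\mu$ and $e$ vanish. Hence

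$$
u_2^\top Mu_1=\{1+r(1-Z^2)\}L_0(M)+o_p(1),\qquad
u_1^\top Mu_1=\{1+r(1+Z)^2\}L_0(M)+o_p(1).
$$

For the individual split, the corresponding factors are $1$ and $1+2r$, by Lemma 3.1. Take $M=n_wA$ in the first form and $M=n_w^2A^\top A$ in the second. In each case $L_0(M)$ is bounded away from zero in probability, so it cancels from the ratio. ∎

In the original proof, the affected step is equality (e) of Section S.3, where $g^\top Mg$ is replaced by its mean over $\mathbf h$. For the rank-one matrix, this replaces $Z^2$ by $1$.

### 4.2 Degenerate estimators

Return to the covariance (2.2), and let $\Sigma=I$ with $p$ even.

*The condition in Theorem 3.4(i) cannot be dropped.* Let $\Pi$ be a coordinate projection of rank $p/2$. Both $n_wA=I/p$ and $n_wA=\Pi/p$ satisfy (3.1) with $D=I/p$ and $E=I/p^2$. By scale invariance and Theorem 3.4, their accuracies are $\mathcal R(I,I)+o_p(1)$ and $\tfrac12\mathcal R(I,I)+o_p(1)$. As $\mathcal R(I,I)$ is bounded away from zero in probability, no formula in $D$ and $E$ can describe both.

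*The condition in Theorem 3.4(ii) cannot be dropped.* Take $n_wA=D=U$, where $U$ is orthogonal and $U^\top=-U$, and take $E=I$. By Lemma 3.1, the ratio of the two denominators in (2.4) tends to one. In the summary scheme,

$$
u_2^\top Uu_1=(a+a^{-1})(\mu+e)^\top Ug.
$$

Given $(X,\beta,\epsilon,J)$, this variable is centered Gaussian, while its individual-level counterpart is fixed. The ratio of their squares, when defined, is therefore conditionally a multiple of $Z^2$. It cannot converge to one in probability, because $\sup_{\lambda\ge0}\mathbb P(|\lambda Z^2-1|\le1/2)<1$.

## 5 Discussion

The no-cost property holds because the sampling noise and the simulated noise have the same quadratic forms to first order. The panel only supplies the matrix at which those forms are evaluated. The proof of Lemma 3.1 works unchanged when $\mathbf h$ has i.i.d. standardized coordinates with finite fourth moment. It also works for $V=\|y\|^2\Sigma$, which does not involve $\beta$. In that case $g$ is $\Sigma^{1/2}\mathbf h/\sqrt n$ multiplied by the scalar $\|y\|/\sqrt n=\sigma_y+o_p(1)$.

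Like the original theorems, our results are pointwise in the hyperparameter and use the population matrix $\Sigma$ in the resampling step. They do not cover a covariance estimated from the same panel that defines $A$, since the split would then depend on $W$. We have not treated the separate ensemble and multi-ancestry formulas of Su et al., or nonlinear estimators.

# Supplementary material

## S.1 A preliminary inequality

**Lemma S.1.** *Let $\zeta_1,\dots,\zeta_k$ be independent centered random vectors whose covariance matrices have norm at most $\lambda$. For deterministic matrices $M_{ij}$,*

$$
\mathbb E\Big(\sum_{i\ne j}\zeta_i^\top M_{ij}\zeta_j\Big)^2\le2\lambda^2\sum_{i\ne j}\|M_{ij}\|_F^2. \tag{S.1}
$$

*Consequently, if $z$ has i.i.d. coordinates with mean zero, variance one and fourth moment $m_4$, then for deterministic $M$,*

$$
\mathbb E(z^\top Mz-\operatorname{tr}M)^2\le4m_4\|M\|_F^2. \tag{S.2}
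$$

*Proof.* Terms belonging to different unordered pairs $\{i,j\}$ are orthogonal, because some index occurs only once in their product. With $\Gamma_i=\operatorname{Cov}(\zeta_i)$, a single term has second moment $\operatorname{tr}(M_{ij}\Gamma_jM_{ij}^\top\Gamma_i)\le\lambda^2\|M_{ij}\|_F^2$. Each pair contributes two terms, which gives (S.1). For (S.2), apply (S.1) to the off-diagonal part, and note that the diagonal part has variance $(m_4-1)\sum_jM_{jj}^2$. ∎

## S.2 Proof of Lemma 3.1

The estimates below are uniform over deterministic $M$ with $\|M\|\le K$. The case where $M$ depends on $W$ therefore follows by conditioning on $W$. Note that $\|M\|_F\le K\sqrt p$.

**Part I: The signal.** We claim that $\beta^\top N\beta=\alpha\operatorname{tr}(N)/p+o_p(1)$ for bounded deterministic $N$; compare Proposition 2.1 of Yaskov (2015). The off-diagonal part is $O_1(p^{-1/2})$ by (S.1).

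For the diagonal part, let $\eta_j=\beta_j^2-\alpha/p$. The convex function $d\mapsto\mathbb E|\sum_jd_j\eta_j|$ attains its maximum over $[-1,1]^p$ at a vector of signs. There the sum is a difference of two subsums, each of which is a conditional expectation of $\sum_j\eta_j=\|\beta\|^2-\alpha$. Hence

$$
\mathbb E\Big|\sum_jN_{jj}\eta_j\Big|\le2\|N\|\,\mathbb E\big|\|\beta\|^2-\alpha\big|=4\|N\|\,\mathbb E(\alpha-\|\beta\|^2)_+\to0.
$$

The equality uses $\mathbb E\|\beta\|^2=\alpha$, and the limit follows from Condition 3 by bounded convergence. Taking $N=\Sigma M\Sigma$ and $N=\Sigma$ gives

$$
\mu^\top M\mu=L_0(M)+o_p(1),\qquad \nu:=\beta^\top\Sigma\beta+\sigma_\epsilon^2=\sigma_y^2+o_p(1). \tag{S.3}
$$

**Part II: The noise.** In this part we condition on $J$ and $\beta$. We may assume $\|\beta\|^2\le\alpha+1$, an event whose probability tends to one. The $\xi_i$ are then i.i.d. and centered, with covariance $\Gamma=V/n$, and $\mathbb Ey_i^2=\nu$.

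Applying (S.2) to a rank-one matrix gives $\mathbb E(b^\top x_i)^4\le K\|b\|^4$ for every $b$. Thus $\mathbb Ey_i^4\le K$. For a unit vector $b$, Cauchy–Schwarz gives $b^\top\Gamma b\le\mathbb E\{y_i^2(b^\top x_i)^2\}\le K$, so $\|\Gamma\|\le K$.

Since $y_ix_i=\xi_i+\mu$, we have

$$
\xi_i^\top M\xi_i=y_i^2\operatorname{tr}(M\Sigma)+y_i^2\{x_i^\top Mx_i-\operatorname{tr}(M\Sigma)\}-\xi_i^\top(M+M^\top)\mu-\mu^\top M\mu.
$$

The second term on the right is $O_1(\sqrt p)$ by Cauchy–Schwarz and (S.2). The last two are $O_1(1)$. Therefore

$$
\xi_i^\top M\xi_i=y_i^2\operatorname{tr}(M\Sigma)+O_1(\sqrt p). \tag{S.4}
$$

Put $\omega=\nu\operatorname{tr}(M\Sigma)/n$, and expand $n^2e_S^\top Me_S=\sum_{i,j\in S}\xi_i^\top M\xi_j$. The off-diagonal sum is $O_1(n\sqrt p)$ by (S.1). On the diagonal, use (S.4) and the variance bound $\sum_{i\in S}y_i^2=|S|\nu+O_1(\sqrt n)$. For every fixed $S$, this gives

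$$
e_S^\top Me_S=\frac{|S|}{n}\,\omega+O_1(p^{-1/2}). \tag{S.5}
$$

Taking expectations in (S.4) shows that $\operatorname{tr}(M\Gamma)/n=\omega+O(p^{-1/2})$. Since $g=\Gamma^{1/2}\mathbf h/\sqrt n$, inequality (S.2) yields

$$
g^\top Mg=\omega+O_1(p^{-1/2}). \tag{S.6}
$$

Finally, let $f,f'$ be two different members of $\{\mu,e,g\}$, or two different members of $\{\mu,e_J,e_{J^c}\}$. They are independent, and each has expected squared norm at most $K$. At least one of them is centered with covariance of norm at most $K/n$. Conditioning on the other gives

$$
\mathbb E(f^\top Mf')^2\le K/n. \tag{S.7}
$$

**Part III: The two splits.** Insert (2.5) into the two forms. Discard the cross terms by (S.7), and evaluate the remaining noise terms by (S.5) and (S.6). For the summary split, use $1+a^2=n/n_1$. For the individual split, use $|J|/n_1\to1$ and $|J^c|/n_2\to1$ in probability. In both cases,

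$$
u_2^\top Mu_1=\mu^\top M\mu+o_p(1),\qquad u_1^\top Mu_1=\mu^\top M\mu+\frac n{n_1}\,\omega+o_p(1).
$$

By (S.3), these equal $L_0(M)+o_p(1)$ and $L_1(M)+o_p(1)$. Every summand in (2.5) has norm $O_p(1)$, so $u_1$ and $u_2$ do too. Lastly, $\|y^{\rm(v)}\|^2=|J^c|\nu+O_p(\sqrt n)$, which gives $\|y^{\rm(v)}\|^2/n_2=\sigma_y^2+o_p(1)$. ∎

## S.3 Proof of Lemma 3.2

Write $m=n_w$ and $\langle N\rangle=\operatorname{tr}(N)/m$. Let $z_i^\top$ be the rows of $W_0$, and let $Y=m^{-1}\sum_iz_iz_i^\top$. For $0\le t\le1$, define

$$
T_t=\theta\Sigma^{-1}+tI,\qquad H_t=(Y+T_t)^{-1},\qquad P_t=(\tau_tI+T_t)^{-1},
$$

where $\tau_t>0$ solves $\tau_t(1+\langle P_t\rangle)=1$. The function $x\mapsto x+\langle x(xI+T_t)^{-1}\rangle$ increases strictly and continuously from $0$, and exceeds $1$ at $x=1$. So $\tau_t$ exists, is unique and is less than $1$. Also $\tau_0=\tau$.

Both $H_t$ and $P_t$ have norm at most $C/\theta$. Hence $\tau_t$ and $\hat\tau_t:=(1+\langle H_t\rangle)^{-1}$ are bounded below by a positive constant. Since $\tau_tP_t\preceq I$,

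$$
1-\hat\tau_t\tau_t\langle H_tP_t\rangle\ge1-\hat\tau_t\langle H_t\rangle=\hat\tau_t,\qquad
1-\tau_0\tau_t\langle P_0P_t\rangle\ge1-\tau_0\langle P_0\rangle=\tau_0. \tag{S.8}
$$

In particular, $1+\rho=(1-\tau_0^2\langle P_0^2\rangle)^{-1}$ lies in $[1,1/\tau_0]$.

The map $N\mapsto\Sigma^{1/2}N\Sigma^{1/2}$ sends $G,\ D_\theta,\ G\Sigma G,\ B_\theta$ to $H_0,\ P_0,\ H_0^2,\ (1+\rho)P_0^2$, respectively. As $\Sigma^{-1}$ is bounded, it suffices to compare the latter matrices.

**Part I: One resolvent.** We suppress $t$, since all bounds are uniform in it. Let $H^{(i)}$ be $H$ with the $i$th summand removed from $Y$. It is bounded and independent of $z_i$, and $H-H^{(i)}$ is bounded with rank at most one. For bounded deterministic $N$, inequality (S.2) therefore gives

$$
z_i^\top NH^{(i)}z_i/m=\langle NH\rangle+O_1(p^{-1/2}).
$$

Use this for $N$ and for $I$ in the Sherman–Morrison formula. The denominators are at least one and $\langle NH\rangle$ is bounded, so

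$$
\langle NHY\rangle=\frac1m\sum_{i=1}^m\frac{z_i^\top NH^{(i)}z_i/m}{1+z_i^\top H^{(i)}z_i/m}=\hat\tau\langle NH\rangle+O_1(p^{-1/2}).
$$

Now substitute $HY=I-HT$ and $N=PM$. Since $(\hat\tau I+T)P=I+(\hat\tau-\tau)P$, we obtain

$$
\langle MP\rangle-\langle MH\rangle=(\hat\tau-\tau)\langle MHP\rangle+O_1(p^{-1/2}). \tag{S.9}
$$

For $M=I$ the left side is $1/\tau-1/\hat\tau$, and thus $(\hat\tau-\tau)(1-\hat\tau\tau\langle HP\rangle)=O_1(p^{-1/2})$. By (S.8), $\hat\tau-\tau=O_1(p^{-1/2})$. Returning to (S.9),

$$
\langle M(H_t-P_t)\rangle=O_1(p^{-1/2}). \tag{S.10}
$$

The case $t=0$ is the first limit in the lemma.

**Part II: Two resolvents.** The resolvent identity gives

$$
H_0-H_t=tH_0H_t,\qquad P_0-P_t=(t+\tau_t-\tau_0)P_0P_t.
$$

Take normalized traces in the second identity, and use $\langle P_0-P_t\rangle=1/\tau_0-1/\tau_t$. After rearranging,

$$
t+\tau_t-\tau_0=\frac{t}{1-\tau_0\tau_t\langle P_0P_t\rangle}.
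$$

By (S.8) the denominator is bounded below. Hence $\tau_t-\tau_0$, $\|P_t-P_0\|$ and $\|H_t-H_0\|$ are all $O(t)$. It follows that, in operator norm,

$$
\frac{H_0-H_t}{t}=H_0^2+O(t),\qquad \frac{P_0-P_t}{t}=(1+\rho)P_0^2+O(t).
$$

Applying (S.10) at $0$ and at $t$ yields

$$
\big\langle M\{H_0^2-(1+\rho)P_0^2\}\big\rangle=O_1\big(t+p^{-1/2}/t\big).
$$

The choice $t=p^{-1/4}$ proves the second limit. ∎
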